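# Global Convergence of Successive Projection for Solving Circle Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive projection (SP) solves a system of equations by projecting onto one constraint set at a time. Zeng and Ye analyzed it near a solution and tested it on circle equations, whose constraint sets are spheres. We ask when it converges from every starting point, and show that this depends on the angles between the hyperplanes spanned by the centers. If two of them meet at $60^\circ$ or more, then for almost every solution, random projection converges linearly from every starting point. In the plane this threshold is exact: below it, there are open sets of solutions and starting points for which no order of projections converges. One extra coordinate removes the obstruction in every dimension. All seven variants of the SP then converge globally, and the known local rates of the mean, random and greedy variants hold globally up to a factor $4$. Even for inconsistent data, cyclic projection then has a limit cycle that does not depend on the starting point. The proofs rest on the fact that Euclidean projection onto a sphere is nonexpansive in a hyperbolic metric.

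## 1 Introduction

Finding a point from its distances to known centers is a basic nonconvex feasibility problem. It is called trilateration, range-based source localization, or solving circle equations. Projection onto a sphere has a closed form, so the SP is a natural solver.

Zeng and Ye [1] studied seven variants of the SP and expressed their local rates through the Jacobian at the solution. Their experiments on 400 spheres in $\mathbb R^{100}$ all reach the true solution. A local theory cannot say whether this depends on the starting point. We ask: *for which arrangements of the centers can the SP be trapped, and what removes the traps?*

Exact circle equations can also be solved by linear algebra, after subtracting one equation from the others. Our subject is the global behavior of the projection method itself.

### 1.1 Prior Work

For subspaces and convex sets, global convergence is classical [2, 3]. The theory covers inconsistent problems [4] and, in finite dimensions, arbitrary orders [5]. Rates for random and greedy selection in linear systems appear in [6, 7].

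For nonconvex sets, the general guarantees are local [1, 8, 9, 10]. Luke, Sabach and Teboulle [11] compared thirteen algorithms on sphere constraints and found projection-type methods the most effective. They list global convergence of cyclic projection as an unresolved issue.

In source localization, mean projection is the fixed-point method of Beck, Teboulle and Chikishev [12], whose guarantees concern stationary points. Pun and So [13] give conditions on the geometry and the noise under which the least-squares objective is strongly convex. Replacing spheres by balls [14] gives a convex problem, which identifies the source only inside the convex hull of the centers.

The idea of adding one coordinate is due to Sidorenko et al. [15]. They showed that it turns the spurious minima of the squared-range objective into saddle points. Their result concerns that objective and gives no convergence theorem for projections. Their lifting keeps the radii, which makes the Jacobian singular at the solution. We also enlarge the radii.

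We borrow four standard arguments:

- the cluster-point argument for unrestricted products [5];
- a supermartingale bound near the solution, as in [16];
- cyclic monotonicity [17];
- Wolff's proof of the Denjoy–Wolff theorem, in the metric form of Beardon [18].

### 1.2 Summary of Contributions

- We give a finite geometric test for global linear convergence of the unmodified random projection method. It applies even when the least-squares objective has spurious minima.
- In the plane, we determine exactly which sets of centers give global convergence for almost every solution. Three centers do so if and only if no angle of their triangle exceeds $120^\circ$.
- With one extra coordinate, we prove convergence in every order for a class of nonconvex equations and inequalities. For circle equations we obtain explicit global rates.
- With the extra coordinate and arbitrary radii, we prove that cyclic projection has a globally attracting limit cycle.

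To our knowledge these results are new. They do not cover phase retrieval or general graph realization.

### 1.3 Paper Organization and Notations

Sections 2 and 3 describe the problem and the methods. Section 4 states the results, Section 5 proves them, and Section 6 gives examples. Two auxiliary estimates are in the appendices.

The Euclidean norm is $\|\cdot\|$. For a matrix $A$ of full row rank, put
$$\kappa(A)=\frac{\|A\|_{\rm F}}{\sigma_{\min}(A)},\qquad h_p(A^\top)=\min_{\|v\|=1}\|A^\top v\|_p .$$
The largest column norm of $A$ is $\|A^\top\|_{2,\infty}$. Angles between hyperplanes lie in $[0^\circ,90^\circ]$.

## 2 Problem Formulation

Throughout, $c_1,\dots,c_m$ are distinct points that affinely span $\mathbb R^n$. The circle equations are
$$\|x-c_i\|^2-r_i^2=0,\qquad i=1,\dots,m, \tag{1}$$
where $r_i=\|x^*-c_i\|>0$. The *target* $x^*$ is their only solution.

A *wall* is a hyperplane affinely spanned by some of the centers. The reflection of $x^*$ in a wall $H$ is the *mirror image* $x_H$. It satisfies every equation whose center lies in $H$. The target is *generic* if no mirror image lies on any wall. This excludes finitely many hyperplanes of targets, including the walls themselves.

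Write points of $\mathbb R^{n+1}$ as $y=(x,z)$ and call $z=z(y)$ the height. Let $e_z$ be the vertical unit vector, let $\mathbb H=\{z>0\}$, and identify $c_i$ with $(c_i,0)$. A *half-space system* is
$$\|y-c_i\|^2-R_i^2=0,\qquad i=1,\dots,m, \tag{2}$$
with $R_i>0$. Subtracting equations shows that it has at most one solution $y^*$ in $\overline{\mathbb H}$. Such systems arise in two ways.

- **Lifting.** Given (1) and $\tau\ge0$, put $R_i^2=r_i^2+\tau^2$. Then $y^*=(x^*,\tau)$. This needs no knowledge of $x^*$.
- **Underdetermined systems.** Suppose the centers of some intersecting spheres span a proper affine subspace $A$, and the starting point is outside $A$. The iterates stay in the affine span of $A$ and that point, on the same side of $A$. There the system has the form (2), and $y^*$ is the solution nearest to the starting point.

We also consider the inequalities
$$\varphi_i(x,\|y\|^2)\le0,\qquad i=1,\dots,m, \tag{3}$$
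where each $\varphi_i:\mathbb R^{n+1}\to\mathbb R$ is convex. Since $\|y-c_i\|^2$ is affine in $(x,\|y\|^2)$, these sets include spheres, balls, exteriors of balls and spherical shells centered at $c_i$. We assume that none of the sets is a single point.

## 3 Successive Projection Methods

Let $S_i$ be the $i$th constraint set and $\Pi_i$ a Euclidean nearest-point map onto it. The SP chooses an index $i_k$ and sets $y^{k+1}=\Pi_{i_k}(y^k)$. For a sphere with center $c$ and radius $r$,
$$\Pi(y)=c+s\,(y-c),\qquad s=r/\|y-c\|. \tag{4}$$
At $y=c$ we take any fixed point of the sphere.

Let $f_i$ be the left side of (2). The variants of [1] are the following, with $r_i$ in place of $R_i$ for system (1).

- **Cyclic (CP) and randomly permuted (RPP):** each cycle uses every index once, in a fixed or a random order.
- **Random (RP) and non-uniformly random (NRP):** indices are independent, with equal probabilities or with probabilities proportional to $R_i^2$.
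- **Greedy (GP) and normalized greedy (NGP):** $i_k$ maximizes $|f_i(y^k)|$ or $|f_i(y^k)|/R_i$.
- **Mean (MP):** $y^{k+1}=\frac1m\sum_i\Pi_i(y^k)$.

We write $\Phi_{\rm CP}=\Pi_m\cdots\Pi_1$ and $\Phi_{\rm MP}=\frac1m\sum_i\Pi_i$.

## 4 Main Results

**Theorem 4.1 (Convergence in Any Order).** *Suppose (3) is feasible and every index is used infinitely often. From every $y^0\in\mathbb H$, the SP converges to a solution in $\overline{\mathbb H}$.*

In particular, projections onto intersecting spheres converge to the nearest common point from every start outside the affine hull of the centers. This is the analogue for spheres of the von Neumann–Halperin theorem [2].

For system (1) there is no such start. Applying the theorem one wall at a time nevertheless gives a result for the unmodified method.

**Theorem 4.2 (Global Convergence of RP and NRP).** *Let $x^*$ be generic. Suppose some mirror image lies on the same side of some wall as $x^*$. Then there are $C>0$ and $\gamma\in(0,1)$ such that the RP and the NRP for (1) satisfy*
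$$\mathbb E\|x^k-x^*\|^2\le C\gamma^k\qquad\text{for all }x^0\in\mathbb R^n,\ k\ge1 .$$
*In particular, $x^k\to x^*$ almost surely.*

The constants come from a compactness argument and are not explicit.

**Corollary 4.3 (Sufficient Conditions).** *For a generic target, the conclusion of Theorem 4.2 holds in each of these cases:*

1. *Two walls meet at an angle of at least $60^\circ$.*
2. *One wall is at least twice as far from $x^*$ as another.*
3. *The target lies in the convex hull of the centers.*

The first condition involves only the centers. In the plane it is also necessary.

**Theorem 4.4 (Exact Threshold in the Plane).** *Let $n=2$. The following are equivalent:*

1. *For almost every target, the RP converges to it almost surely from every starting point.*
2. *Two walls meet at an angle of at least $60^\circ$.*

*If they fail, there are an open disc of targets and an open disc of starting points for which every index sequence keeps the iterates bounded away from the target.*

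For three centers, the second condition says that the largest angle of their triangle is at most $120^\circ$.

Lifting removes these traps and gives explicit rates. Suppose (2) has a solution $y^*=(x^*,\tau)$ with $\tau>0$. Let $G$ have columns $g_i=2(y^*-c_i)$, and let $U$ have columns $u_i=g_i/\|g_i\|$. Both matrices have rank $n+1$.

**Theorem 4.5 (Global Convergence Rates).** *For any $y^0\in\mathbb H$, put $V_0=\|y^0-y^*\|^2/z(y^0)$. Then*
$$\mathbb E\|y^k-y^*\|^2\le V_0(V_0+2\tau)\,(1-\mu/4)^k,$$
*where $\mu$ is given below. The expectation is needed only for the RP and the NRP.*

| Variant | $\mu$ |
|---|---|
| RP, MP | $1/\kappa^2(U)$ |
| NRP | $1/\kappa^2(G)$ |
| NGP | $h_\infty^2(U^\top)$ |
| GP | $h_\infty^2(G^\top)/\Vert G^\top\Vert_{2,\infty}^2$ |

*For the CP and the RPP, the squared error after $k$ cycles is at most $V_0(V_0+2\tau)\exp\!\big(-k\,h_\infty^2(U^\top)/(9m)\big)$.*

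The asymptotic factor given in [1] for the squared error of system (2) is $1-\mu$, with the same $\mu$. Appendix A compares these constants with the conditioning of the original system (1).

**Theorem 4.6 (Inconsistent Equations).** *Let the radii in (2) be arbitrary positive numbers.*

1. *For $\Phi=\Phi_{\rm CP}$ or $\Phi_{\rm MP}$, there is $p\in\overline{\mathbb H}$ such that $\Phi^k(y^0)\to p$ for every $y^0\in\mathbb H$. The convergence is linear if $z(p)>0$.*
2. *For the MP, $p$ is a global minimizer of $F(y)=\frac1m\sum_i(\|y-c_i\|-R_i)^2$.*
3. *Two runs of the RP or the NRP that start in $\mathbb H$ and use the same indices satisfy $\|y^k-\hat y^k\|\to0$ almost surely.*

## 5 Proofs of Convergence

### 5.1 A Hyperbolic Potential

For $q\in\overline{\mathbb H}$ and $y\in\mathbb H$, define
$$V_q(y)=\frac{\|y-q\|^2}{z(y)} .$$
This is a convex function of $y$. Let $d$ be the distance of the complete hyperbolic metric $\|dy\|/z$ on $\mathbb H$. For $q\in\mathbb H$, the standard distance formula reads
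$$V_q(y)=2z(q)\,\big(\cosh d(y,q)-1\big). \tag{5}$$
From $(z(y)-z(q))^2\le V_q(y)z(y)$ we get
$$z(y)\le V_q(y)+2z(q),\qquad \|y-q\|^2\le V_q(y)\big(V_q(y)+2z(q)\big). \tag{6}$$

Let $q$ lie on a sphere with center $c$ and radius $r$, and let $\rho=\|y-c\|>0$. Then
$$\|\Pi(y)-q\|^2=\frac r\rho\Big(\|y-q\|^2-(\rho-r)^2\Big). \tag{7}$$
Indeed, both sides equal $2r^2(1-\cos\alpha)$, where $\alpha$ is the angle at $c$ between $y$ and $q$.

The factor $r/\rho$ is what allows the error to grow. When $z(c)=0$, formula (4) multiplies the height by the same factor. Hence
$$V_q(\Pi(y))=V_q(y)-\frac{\|y-\Pi(y)\|^2}{z(y)} . \tag{8}$$
As an inequality, this extends to all the sets in (3).

**Lemma 5.1 (Decrease of the Potential).** *Let $S$ be one of the sets in (3), let $y\in\mathbb H$, and let $p$ be a nearest point of $S$ to $y$. Then $p\in\mathbb H$, and for every $q\in S\cap\overline{\mathbb H}$,*
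$$V_q(p)\le V_q(y)-\|y-p\|^2/z(y).$$

*Proof.* The set $S$ is symmetric under $z\mapsto-z$, so $z(p)\ge0$. Write $p=(x_p,z_p)$ and $q=(x_q,z_q)$. For $t\in[0,1]$, define $y_t=(x_t,z_t)\in\overline{\mathbb H}$ by
$$x_t=(1-t)x_p+tx_q,\qquad z_t^2=(1-t)z_p^2+tz_q^2+t(1-t)\|x_p-x_q\|^2 .$$
Then $\|y_t\|^2=(1-t)\|p\|^2+t\|q\|^2$, so $y_t\in S$ by convexity of $\varphi_i$.

Suppose $z_p=0$, and choose $q\ne p$. Then $z_t\ge\sqrt{t(1-t)}\,\|p-q\|$ and
$$\|y-y_t\|^2=\|y-p\|^2-2z(y)z_t+O(t).$$
For small $t>0$ this contradicts the choice of $p$. Thus $z_p>0$.

For any $q$, the derivative of $y_t$ at $t=0$ is now $q-p+\frac12V_q(p)e_z$. Since $p$ is nearest, this vector has nonpositive inner product with $y-p$. Therefore
$$\begin{aligned}\|y-q\|^2&=\|y-p\|^2+\|p-q\|^2-2(y-p)^\top(q-p)\\&\ge\|y-p\|^2+V_q(p)z_p+V_q(p)\big(z(y)-z_p\big).\end{aligned}$$
Divide by $z(y)$. $\square$

### 5.2 Proof of Theorem 4.1

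Fix a solution $q\in\overline{\mathbb H}$. By Lemma 5.1, the iterates stay in $\mathbb H$ and $V_q(y^k)$ is nonincreasing. By (6) they are bounded. Summing the inequality of the lemma then gives $\sum_k\|y^{k+1}-y^k\|^2<\infty$.

If $z(y^k)\to0$, then $\|y^k-q\|^2\le V_q(y^0)z(y^k)\to0$, and we are done.

Otherwise there is a cluster point $p\in\mathbb H$. Let $J=\{i:p\in S_i\}$, and suppose some index is missing from $J$. For small $\eta>0$, the neighborhood $N=\{V_p\le\eta\}$ of $p$ has distance at least some $\beta>0$ from every $S_i$ with $i\notin J$.

The iterates visit $N$ infinitely often. By Lemma 5.1, they remain in $N$ while the indices belong to $J$. The first index outside $J$ then causes a step of length at least $\beta$. This happens infinitely often, which contradicts square summability.

So $p$ is a solution. The sequence $V_p(y^k)$ is nonincreasing and has a subsequence tending to zero. By (6), $y^k\to p$. $\square$

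### 5.3 Proof of Theorem 4.2

Let $\pi_i>0$ be the sampling probabilities, and let $\pi_{\min}$ be the smallest.

*Step 1: decrease near the target.* Put $\xi=x-x^*$ and $v_i=(x^*-c_i)/r_i$. By (7),
$$\sum_i\pi_i\|\Pi_i(x)-x^*\|^2=\|\xi\|^2-\sum_i\pi_i(v_i^\top\xi)^2+O(\|\xi\|^3).$$
The $v_i$ span $\mathbb R^n$. So there are $\delta>0$ and $\lambda\in(0,1)$ such that the left side is at most $(1-\lambda)\|\xi\|^2$ whenever $\|\xi\|<\delta$.

*Step 2: every point can be steered near the target.* Call $x$ *good* if some finite composition of projections maps a neighborhood of $x$ into the open ball of radius $\delta/2$ about $x^*$. The good points form an open set containing $x^*$.

Let $H$ be a wall and let $x\notin H$. The projections with centers in $H$ are continuous self-maps of the open half-space containing $x$. By Theorem 4.1 in dimension $n$, applying them cyclically drives $x$ to whichever of $x^*$ and $x_H$ lies in that half-space. Consequently,

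> $(\ast)$ $x$ is good if the point of $\{x^*,x_H\}$ on its side of $H$ is good.

By hypothesis, some mirror image $x_{H_0}$ lies on the same side of some wall as $x^*$. By $(\ast)$, $x_{H_0}$ is good. Applying $(\ast)$ to $H_0$ shows that every point outside $H_0$ is good. By genericity, this includes every mirror image.

Finally, every point lies outside some wall, because the facet hyperplanes of a simplex of centers have no common point. So $(\ast)$ shows that every point is good.

The set $\Sigma=\bigcup_iS_i$ is compact. Hence there is $K\ge1$ such that each $x\in\Sigma$ is mapped into the ball by some composition of length $k(x)\le K$.

*Step 3: a global supermartingale.* Put $W(x)=\min\{\|x-x^*\|^2,\delta^2\}$. Step 1 and the bound $W\le\delta^2$ show that $W(x^k)$ is a supermartingale.

Start at $x\in\Sigma$. If $\|x-x^*\|<\delta$, then
$$\mathbb EW(x^K)\le\mathbb EW(x^1)\le(1-\lambda)W(x).$$
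Otherwise, the composition from Step 2 occurs with probability at least $\pi_{\min}^K$, and
$$\mathbb EW(x^K)\le\mathbb EW(x^{k(x)})\le\big(1-\tfrac34\pi_{\min}^K\big)W(x).$$

All iterates with $k\ge1$ lie in $\Sigma$, so $\mathbb EW(x^k)$ decays geometrically, uniformly in $x^0$. On $\Sigma$, the squared error is at most a constant times $W$. This proves the bound. Summing it over $k$ gives almost sure convergence. $\square$

*Proof of Corollary 4.3.* Let $\delta_H$ be the distance from $x^*$ to $H$, and let $\nu_H$ be the unit normal pointing from $x^*$ toward $H$. Then $x_H=x^*+2\delta_H\nu_H$. If the hypothesis of Theorem 4.2 fails, every wall strictly separates $x^*$ from every mirror image. That is,
$$2\delta_H\,\nu_H^\top\nu_{H'}>\delta_{H'}\qquad\text{for all walls }H,H'.$$
Ordering a pair so that $\delta_H\le\delta_{H'}$ gives $\nu_H^\top\nu_{H'}>\frac12$, which excludes case 1. The inequality also gives $\delta_{H'}<2\delta_H$, which excludes case 2.

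In case 3, Carathéodory's theorem and genericity place $x^*$ in the interior of a simplex of centers. A point separated from $x^*$ by all its facet hyperplanes would have only negative barycentric coordinates. This is impossible. $\square$

### 5.4 Proof of Theorem 4.4

Corollary 4.3 shows that the second statement implies the first. Assume now that all angles between walls are less than $60^\circ$. We construct a trap.

Measure directions from one fixed wall. They all lie in $(-60^\circ,60^\circ)$, so any two differ by less than $120^\circ$. The assumption then forces them to differ by less than $60^\circ$. After a rotation, all walls therefore make an angle of less than $30^\circ$ with the horizontal axis:
$$d_1^2>3d_2^2\qquad\text{whenever }(d_1,d_2)=c_j-c_i,\ i\ne j. \tag{9}$$

Let $e_2=(0,1)$, let $L$ be large, and let $\|x^*+Le_2\|<1$. All implied constants below depend only on the centers.

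*Step 1: the change of polar angle.* Write $x=\varrho\,u$ with $u=(\cos\theta,\sin\theta)$, and put $u^\perp=(-\sin\theta,\cos\theta)$. Define
$$a_i(\theta)=c_i^\top(u+e_2),\qquad b_i(\theta)=c_i^\top u^\perp .$$
Let $x\in S_i$, so that $\varrho=L+O(1)$. Expanding the distances gives
$$r_j-r_i=(c_j-c_i)^\top e_2+O(L^{-1}),\qquad \|x-c_j\|-r_i=-(c_j-c_i)^\top u+O(L^{-1}).$$
Thus $x'=\Pi_j(x)=x+t\,(x-c_j)/\|x-c_j\|$ with $t=a_j-a_i+O(L^{-1})$. It follows that
$$x'^\top u=L+O(1),\qquad x'^\top u^\perp=-(a_j-a_i)b_j/L+O(L^{-2}).$$
The polar angle of $x'$ is therefore
$$\theta'=\theta+\frac{\big(a_i(\theta)-a_j(\theta)\big)\,b_j(\theta)}{L^2}+O(L^{-3}). \tag{10}$$

*Step 2: two barriers.* Let $\theta_-=\pi/6$ and $\theta_+=5\pi/6$. Direct substitution gives
$$(a_j-a_i)(b_j-b_i)=\pm\tfrac{\sqrt3}{4}\,(d_1^2-3d_2^2)\qquad\text{at }\theta=\theta_\pm .$$
By (9), the points $(a_i,b_i)$ lie on the graph of a continuous function that is strictly increasing at $\theta_+$ and strictly decreasing at $\theta_-$. Let $\Psi^\pm$ be a primitive of that function, and put $\psi_i^\pm=\Psi^\pm(a_i(\theta_\pm))$. Since $\Psi^+$ is strictly convex and $\Psi^-$ is strictly concave, for $i\ne j$ we have
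$$(a_i-a_j)b_j<\psi_i^+-\psi_j^+\ \text{ at }\theta_+,\qquad (a_i-a_j)b_j>\psi_i^--\psi_j^-\ \text{ at }\theta_- . \tag{11}$$

*Step 3: invariance.* Define the arcs
$$T_i=\big\{x\in S_i:\ \theta_--\psi_i^-/L^2\le\theta\le\theta_+-\psi_i^+/L^2\big\}.$$
We claim that $\Pi_j(T_i)\subseteq T_j$ for large $L$. This is clear when $j=i$, so let $j\ne i$.

By (10), one step changes the angle by $O(L^{-2})$. The upper bound defining $T_j$ can therefore be violated only if $\theta=\theta_++O(L^{-2})$. In that case we may evaluate the coefficients in (10) at $\theta_+$, and obtain
$$\theta'\le\theta_++\frac{-\psi_i^++(a_i-a_j)b_j}{L^2}+O(L^{-3})\le\theta_+-\frac{\psi_j^+}{L^2}.$$
The last step uses the strict inequality in (11). The lower bound follows in the same way.

If $\|x^0-Le_2\|<1$, then each $\Pi_j(x^0)$ is within $O(1)$ of $Le_2$, so it belongs to $T_j$. All later iterates stay in $\bigcup_jT_j$, whatever the indices. They have positive second coordinate, so their distance from $x^*$ exceeds $L-1$. $\square$

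### 5.5 Proof of Theorem 4.5

The next lemma shows that the Jacobian at $y^*$ controls the residuals on the whole half-space.

**Lemma 5.2 (Exact Linearization).** *For each $y\in\mathbb H\setminus\{y^*\}$ there is $w\ne0$ such that, for all $i$,*
$$f_i(y)=g_i^\top w,\qquad \operatorname{dist}(y,S_i)\ge\frac{|u_i^\top w|}{2\|w\|}\,\|y-y^*\| .$$

*Proof.* Put $\xi=y-y^*$, $y^\circ=(x^*,-\tau)$ and
$$w=\xi+\frac{\|\xi\|^2}{2\tau}e_z .$$
Since $g_i^\top e_z=2\tau$, we have $g_i^\top w=g_i^\top\xi+\|\xi\|^2=f_i(y)$. Since $y-y^\circ=\xi+2\tau e_z$, expanding squares gives
$$\|w\|=\frac{\|\xi\|\,\|y-y^\circ\|}{2\tau}>0 .$$
With $\rho_i=\|y-c_i\|$, it follows that
$$\operatorname{dist}(y,S_i)=\frac{|f_i(y)|}{\rho_i+R_i}=\frac{|u_i^\top w|}{\|w\|}\,\|\xi\|\cdot\frac{R_i\|y-y^\circ\|}{\tau\rho_i+\tau R_i}.$$

It remains to show that the last fraction is at least $\frac12$. Clearly $\tau R_i\le R_i\|y-y^\circ\|$. For the other term, put $t=\|x-x^*\|$ and $r=\|x^*-c_i\|$. The Cauchy–Schwarz inequality gives
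$$R_i^2\|y-y^\circ\|^2\ge(r^2+\tau^2)(\tau^2+t^2+z^2)\ge\tau^2(r+t)^2+\tau^2z^2\ge\tau^2\rho_i^2 .\qquad\square$$

*Proof of Theorem 4.5.* Write $V=V_{y^*}$ and $\hat w=w/\|w\|$. By (8) and Lemma 5.2,
$$\frac{V(\Pi_i(y))}{V(y)}=1-\frac{\operatorname{dist}(y,S_i)^2}{\|y-y^*\|^2}\le1-\frac{(u_i^\top\hat w)^2}{4}. \tag{12}$$
We bound the last term for each rule.

- For the RP, $\mathbb E(u_i^\top\hat w)^2=\|U^\top\hat w\|^2/m\ge\mu$.
- For the NRP, $\mathbb E(u_i^\top\hat w)^2=\|G^\top\hat w\|^2/\|G\|_{\rm F}^2\ge\mu$.
- The NGP maximizes $|u_i^\top w|$, so $(u_i^\top\hat w)^2=\|U^\top\hat w\|_\infty^2\ge\mu$.
- The GP maximizes $|g_i^\top w|$, so $(u_i^\top\hat w)^2=\|G^\top\hat w\|_\infty^2/\|g_i\|^2\ge\mu$.

For the MP, convexity gives $V(\Phi_{\rm MP}(y))\le\frac1m\sum_iV(\Pi_i(y))$, so the bound for the RP applies. In all five cases, $\mathbb EV(y^k)\le(1-\mu/4)^kV_0$. Also $V(y^k)\le V_0$ on every run. The claim now follows from (6).

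Next consider one cycle of the CP or the RPP starting at $y$. We may assume that it does not reach $y^*$. Let $\ell_1,\dots,\ell_m$ be its step lengths, let $D=\sum_j\ell_j$, and let $h=h_\infty(U^\top)\le1$.

The cycle visits every sphere, so Lemma 5.2 gives $D\ge\frac h2\|y-y^*\|$. Every point of the cycle is therefore within $\|y-y^*\|+D\le3D/h$ of $y^*$. By the equality in (12), the cycle multiplies $V$ by at most
$$\exp\Big(-\frac{h^2}{9D^2}\sum_j\ell_j^2\Big)\le\exp\Big(-\frac{h^2}{9m}\Big).$$
Apply (6) again. $\square$

### 5.6 Proof of Theorem 4.6

**Lemma 5.3 (Hyperbolic Contraction).** *For system (2), each $\Pi_i$ is nonexpansive on $(\mathbb H,d)$. The derivatives of $\Phi_{\rm CP}$ and $\Phi_{\rm MP}$ have hyperbolic norm less than $1$ at every point. In particular, these two maps strictly decrease the distance between distinct points.*

*Proof.* The hyperbolic norm of $\nabla\Phi(y)$ is its spectral norm times $z(y)/z(\Phi(y))$. Let $P_i$ be the orthogonal projector onto $(y-c_i)^\perp$, and let $s_i=R_i/\|y-c_i\|$. By (4),
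$$\nabla\Pi_i(y)=s_iP_i,\qquad z(\Pi_i(y))=s_i\,z(y).$$
So $\nabla\Pi_i$ has hyperbolic norm at most $1$.

For the MP, the norm is $\|\sum_is_iP_i\|_2/\sum_is_i$. This is less than $1$ because the vectors $y-c_i$ span $\mathbb R^{n+1}$.

For the CP, put $y_0=y$ and $y_i=\Pi_i(y_{i-1})$. The norm is $\|P_m\cdots P_1\|_2$, where $P_i$ is evaluated at $y_{i-1}$. If it equals $1$, some $v\ne0$ is fixed by every $P_i$. Then $v\perp y_{i-1}-c_i$, and hence $v\perp y_i-y_{i-1}$, for all $i$. Thus $v\perp y_0-c_i$ for all $i$, which is impossible.

Integrating along geodesics gives the statements about distances. $\square$

*Proof of part 1.* Suppose first that $\Phi$ has a fixed point $p\in\mathbb H$. Each orbit stays in a closed hyperbolic ball about $p$. This ball is compact and geodesically convex, so Lemma 5.3 makes $\Phi$ a uniform contraction on it. The orbit converges linearly to $p$.

Suppose now that $\Phi$ has no fixed point in $\mathbb H$. Along an orbit, $d(y^k,y^{k+1})$ is nonincreasing. A cluster point $q\in\mathbb H$ would satisfy $d(q,\Phi q)=d(\Phi q,\Phi^2q)$, and so would be fixed. Since $\Phi$ has bounded range, we conclude that $z(y^k)\to0$.

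Let $R=\max_iR_i$ and $\Phi_\varepsilon=\Phi+\varepsilon e_z$. Since $z(\Phi(y))\le R$, the map $\Phi_\varepsilon$ contracts $d$ by the factor $R/(R+\varepsilon)$. It has a fixed point $p_\varepsilon\in\mathbb H$, and (5) gives
$$V_{p_\varepsilon}(\Phi_\varepsilon(y))\le V_{p_\varepsilon}(y)\qquad\text{for all }y\in\mathbb H .$$
The points $p_\varepsilon$ stay bounded as $\varepsilon\to0$. Let $p\in\overline{\mathbb H}$ be a subsequential limit. Then $V_p(\Phi(y))\le V_p(y)$ for all $y$. Every orbit therefore satisfies $\|y^k-p\|^2\le V_p(y^0)z(y^k)\to0$.

*Proof of part 2.* The function $F$ is coercive and even in $z$, so it has a global minimizer $q\in\overline{\mathbb H}$. Put
$$y'=\Phi_{\rm MP}(y),\qquad \rho_i=\|y-c_i\|,\qquad \sigma_i=\|q-c_i\|,\qquad \bar s=\tfrac1m\textstyle\sum_is_i .$$
Since $y-y'=\frac1m\sum_i(1-s_i)(y-c_i)$, the law of cosines gives
$$\|y'-q\|^2=\bar s\,\|y-q\|^2-\frac1m\sum_i(1-s_i)(\rho_i^2-\sigma_i^2)+\|y-y'\|^2 .$$
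The function $t\mapsto(\sqrt t-R_i)^2$ is convex, with derivative $1-s_i$ at $\rho_i^2$. So the average in this identity is at least $F(y)-F(q)$. Moreover,
$$F(y')\le\frac1m\sum_i\|y'-\Pi_i(y)\|^2=F(y)-\|y-y'\|^2 .$$
Combine these bounds and divide by $z(y')=\bar s\,z(y)\le R$. This gives
$$V_q(y')\le V_q(y)-\big(F(y')-F(q)\big)/R .$$
Summing over the iterations shows that $F(y^k)\to F(q)$. Hence $F(p)=F(q)$.

*Proof of part 3.* The distance $d_k=d(y^k,\hat y^k)$ is nonincreasing, and
$$\|y^k-\hat y^k\|^2=2z(y^k)z(\hat y^k)(\cosh d_k-1).$$
The heights are bounded, so we are done if $z(y^k)\to0$.

Otherwise, $z(y^k)\ge1/j$ infinitely often for some integer $j$. At each such time, the next $m$ indices are $1,\dots,m$ with a fixed positive conditional probability. By the conditional Borel–Cantelli lemma, this almost surely happens infinitely often.

At those times the pair $(y^k,\hat y^k)$ lies in a compact subset of $\mathbb H\times\mathbb H$. A limit pair $(q,\hat q)$ satisfies
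$$d(\Phi_{\rm CP}\,q,\Phi_{\rm CP}\,\hat q)=\lim_kd_k=d(q,\hat q).$$
Lemma 5.3 gives $q=\hat q$, so $d_k\to0$. $\square$

## 6 Numerical Examples

These examples are direct calculations, not simulations.

### 6.1 Mean Projection Can Fail Where Random Projection Succeeds

Take $c_{1,2}=(\pm12,0)$, $c_3=(0,23.1)$ and $x^*=(0,35)$. The radii are $37$, $37$ and $11.9$. The triangle is acute and the target is generic, so the RP converges from every starting point.

The three projections of $p=(0,-16)$ are $(\mp10.2,-29.6)$ and $(0,11.2)$. Their mean is $p$, and
$$\nabla\Phi_{\rm MP}(p)=\tfrac13\operatorname{diag}\big(2.368+\tfrac7{23},\ 1.332\big)\approx\operatorname{diag}(0.891,\,0.444).$$
So $p$ attracts the MP and is a spurious local minimum of the least-squares objective. The MP and the RP share a local rate bound in [1], but their global behavior differs.

### 6.2 Genericity Is Needed

Take the centers $(16,0)$, $(9,0)$, $(30,42)$ and the target $(0,12)$. Two walls meet at the angle $\arctan3>60^\circ$. However, the mirror images $(24,0)$ and $(36,0)$ lie on the horizontal wall, and all three projections map this pair into itself. Thus "almost every target" cannot be replaced by "every target" in Theorem 4.4.

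### 6.3 Gaussian Circle Equations

The experiment in [1] uses standard Gaussian centers and target, with $n=100$ and $m=400$. By Appendix B, two walls meet at $60^\circ$ or more except with probability below $10^{-21}$. Outside this event, and apart from a null set of targets, the unmodified RP converges almost surely from every starting point.

## A  Hoffman Constants of the Lifted System

The best global error-bound constant of the original system (1) is
$$E_p=\inf_{x\ne x^*}\frac{\big\|\big(\|x-c_i\|-r_i\big)_{i=1}^m\big\|_p}{\|x-x^*\|}.$$
When the radii are comparable, the lifted system has the same constant up to a bounded factor.

**Proposition A.1.** *Let $\tau=\sqrt{r_{\min}r_{\max}}$ and $\omega=r_{\max}/r_{\min}$. For $1\le p\le\infty$,*
$$\frac{E_p}{\sqrt{5(1+\omega)}}\le h_p(U^\top)\le E_p .$$

*Proof.* For a unit vector $v\in\mathbb R^n$ and $t>0$, put $x=x^*+2tv$. Let $\hat w$ be the unit vector in the direction $(v,t/\tau)$. Up to sign, these vectors are dense in the unit sphere of $\mathbb R^{n+1}$. With $N_i=|(x^*-c_i)^\top v+t|$, we have
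$$\frac{\big|\|x-c_i\|-r_i\big|}{\|x-x^*\|}=\frac{N_i}{M_i},\qquad |u_i^\top\hat w|=\frac{N_i}{D_i},$$
where
$$M_i=\tfrac12\big(\|x-c_i\|+r_i\big),\qquad D_i^2=(r_i^2+\tau^2)(1+t^2/\tau^2).$$
The triangle inequality gives $\max\{t,r_i/2\}\le M_i\le r_i+t$, and the Cauchy–Schwarz inequality gives $r_i+t\le D_i$. Also,
$$D_i^2\le(1+\omega)(r_i^2+t^2)\le5(1+\omega)M_i^2 .$$
Take $\ell_p$-norms over $i$, and then infima over $v$ and $t$. $\square$

## B  Angles Between Gaussian Walls

**Proposition B.1.** *Let $m>n\ge2$, and let the centers be independent standard Gaussian vectors. The probability that all walls meet at angles below $60^\circ$ is at most*
$$e^{-(n-1)/2}+(m-n+1)(3/4)^{m-n}.$$

*Proof.* Let $A$ be the affine hull of $c_1,\dots,c_{n-1}$, and let $\bar c$ be their mean. Let $P$ be the orthogonal projector onto the two-dimensional space normal to $A$, so that $PA$ is the single point $o=P\bar c$. The mean is independent of the differences of these centers. Hence $(n-1)\|o\|^2$ has the $\chi_2^2$ distribution, and $\Pr(\|o\|>1)=e^{-(n-1)/2}$.

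Condition on these centers and assume $\|o\|\le1$. For $j\ge n$, the wall spanned by $A$ and $c_j$ projects to a line with direction $Pc_j-o$. Angles between these walls equal angles between the lines.

The vectors $Pc_j-o$ are independent with law $N(-o,I_2)$. This law is within total variation distance $\|o\|/\sqrt{2\pi}<0.4$ of $N(0,I_2)$. So each line has its direction in a given interval of length $60^\circ$ with probability less than $\frac13+0.4<\frac34$.

If all angles are below $60^\circ$, then, as in Section 5.4, the $m-n+1$ directions lie in such an interval beginning at one of them. A union bound over that direction completes the proof. $\square$
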